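# How Much of a Graph Do GNN Representations Contain? A Sharp Depth Threshold for Walk Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without biases and node features, a GIN layer represents each node by a single number, a count of walks. We determine how much of the input graph these numbers contain. Consider a random directed graph with $n$ nodes, edge probability $p\le 1/2$ and mean degree $d=np\ge\log^5 n$. We prove that the first $k$ layers carry $(1+o(1))\frac{k(k+1)}{4}\log_2 d$ bits per node, until they exhaust the entropy of the graph. Recovery of the edges is an all-or-nothing phenomenon. Slightly below a critical depth, no edge can be predicted asymptotically better than without the representations. Slightly above it, almost every neighborhood is determined exactly. In particular, the depth needed to determine almost every directed graph is $(2+o(1))\sqrt{n/\log_2 n}$. The best upper bound previously known to us is of order $n$. For undirected random graphs with bounded, non-constant degrees of at least three, we show that the required depth is $\Theta(\sqrt{\log n})$ for both GIN and GCN.

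## 1 Introduction

Molecules, social networks and many other kinds of data are modeled as graphs, and message passing neural networks (MPNNs) are the standard tool for learning from them [1]. Their theory has mostly asked which graphs a network can distinguish under the best choice of weights. The answer is given by the Weisfeiler-Leman (WL) algorithm [2, 3], but it says little about the contents of a given representation.

Nikolentzos, Chatzianastasis and Vazirgiannis [4] asked what structural information these representations hold. They showed that when all nodes start from the same feature, GIN-0 without biases sees only numbers of walks, and GCN sees only sums of normalized walks. This is true for all weights, and thus after any training. They also exhibited dissimilar nodes that receive the same representation.

Their result identifies the statistic that these models compute. It leaves open how much of the graph survives in it. One number per node and layer seems to be very little. Indeed, $k$ layers give $k$ linear equations for each row of the adjacency matrix, so linear algebra recovers the graph only after about $n$ layers.

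In this paper, we show that far fewer layers suffice, and we find how many. For random directed graphs, from polylogarithmic to linear degree, we obtain the asymptotic information content of the representations at every depth (Theorem 1). It grows quadratically, because layer $j$ adds $j$ times as much information as the first layer. We then show that this information is useless for predicting individual edges until it approaches the entropy of the graph, at which point almost all edges are determined at once (Theorem 2). Finally, we find the order of the required depth for undirected graphs of bounded degree (Theorem 3). For dense undirected graphs, we obtain only a lower bound.

## 2 Related Work

Walks appear in several analyses of GNNs besides [4]. Barceló et al. [5] show that message passing without activation functions computes linear combinations of walk counts and walk-summed features. Chen, Chen and Bruna [6] show that models built on powers of graph operators induce far fewer equivalence classes of rooted graphs than general GNNs. Loukas [7] gives lower bounds on the communication capacity needed to distinguish graphs. These works bound what a model can see. Our main task is the converse one of showing that a fixed model retains nearly as much information as counting allows.

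The closest results concern the walk matrix $[\mathbf 1,A\mathbf 1,\dots,A^{n-1}\mathbf 1]$. O'Rourke and Touri [8] proved that it is invertible for almost all graphs, and Liu and Siemons [9] deduced that it determines almost all graphs. Luh and O'Rourke [10] proved invertibility for almost all directed graphs, which implies that walks of length at most $n$ determine them. Xiang [11] recently proved that almost all graphs are determined by their generalized spectrum, an invariant that also involves walks of length of order $n$. Verbitsky and Zhukovskii [12] showed that walks of length at most three give distinct labels to the nodes of a random graph. They also observed, by counting, that length $o(\sqrt{n/\log n})$ does not suffice to determine the graph. For directed graphs, Theorem 2 closes the gap between $\sqrt{n/\log n}$ and $n$, including the leading constant.

Our proofs draw on several known ideas. All-or-nothing transitions were established for sparse regression in [13], where the measurements are independent of the unknown. Here the unknown matrix generates its own measurements. We condition on earlier iterates, as Bolthausen [14] did for Gaussian matrices, although our conditional distributions have no explicit form. Our anti-concentration lemma is related to the inequalities of Rogozin [15] and Kesten [16]. Its proof adapts the standard bound on the total influence of a monotone function [17]. The proof of Theorem 3 combines neighborhood exposure with a Littlewood-Offord bound, as is done for three steps in [12].

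## 3 Preliminaries

### 3.1 Notation

Graphs have node set $V=[n]$ and no loops or multiple edges. We write $\mathcal N(v)$ for the set of in-neighbors of $v$, and we set $A_{vu}=1$ if $u\in\mathcal N(v)$. The $v$-th row of $A$ is $a_v$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $|x|$ is the number of nonzero entries of a vector $x$. Logarithms are natural unless a base is shown, and $\mathsf H$ denotes Shannon entropy. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

In the random directed graph $D(n,p)$, the off-diagonal entries of $A$ are independent and equal to $1$ with probability $p$. We put

$$d=np,\qquad L=n\Big(p\log\frac1p+(1-p)\log\frac1{1-p}\Big),\qquad k^*=2\sqrt{\frac{L}{\log d}} .$$

Thus $L$ is asymptotically the entropy of one neighborhood.

### 3.2 Message Passing Neural Networks

We consider the two models of Table 1, with $\mathbf h_v^{(0)}=1$ for all nodes. Each layer has the form

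$$\mathbf h_v^{(j)}=f_j\Big(\sum_u P_{vu}\mathbf h_u^{(j-1)}\Big).$$

| Model | Propagation matrix $P$ | Update $f_j$ |
|---|---|---|
| GIN-0 [2] | $I+A$ | ReLU MLP without biases |
| GCN [18] | $(I+D)^{-1/2}(I+A)(I+D)^{-1/2}$ | linear map followed by ReLU |

*Table 1: The two models. Here $D$ is the diagonal matrix of degrees.*

Each $f_j$ is positively homogeneous. By induction, as in [4],

$$\mathbf h_v^{(j)}=(P^j\mathbf 1)_v\,\mathbf c_j,\qquad \mathbf c_0=1,\quad \mathbf c_j=f_j(\mathbf c_{j-1}).$$

We fix arbitrary weights for which no $\mathbf c_j$ is zero. This only excludes networks with a layer that vanishes on every graph.

Let $R_k$ be the table whose $v$-th row is $(\mathbf h_v^{(1)},\dots,\mathbf h_v^{(k)})$. It holds the same information as $P\mathbf 1,\dots,P^k\mathbf 1$. For GIN-0, the binomial theorem shows that it also holds the same information as $A\mathbf 1,\dots,A^k\mathbf 1$.

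We say that $R_k$ *determines* $\mathcal N(v)$ if all graphs on $V$ with this table have the same $\mathcal N(v)$. It *determines* $G$ if every graph whose table has the same multiset of rows is isomorphic to $G$. Relabeling the nodes shows that a table which determines every neighborhood also determines $G$.

## 4 How Much Do the Representations Contain?

Since $R_k$ is a function of the graph, its entropy equals its mutual information with the graph. Our first result computes this quantity.

**Theorem 1.** *Let $G\sim D(n,p)$, where $p\le 1/2$ and $d\ge\log^5 n$. For GIN-0, uniformly in $k\ge1$,*

$$\mathsf H(R_k)=(1+o(1))\,n\,\min\Big\{\frac{k(k+1)}{4}\log d,\ L\Big\}.$$

The formula has a simple interpretation. Given the earlier layers, the entries of layer $j$ are confined to a range of about $d^{j/2}$ values, because each aggregation multiplies the fluctuations by about $\sqrt d$. This gives the upper bound. The lower bound says that the layers really use this range, even when the earlier layers have already revealed most of the graph's entropy. The two terms of the minimum meet at $k=(1+o(1))k^*$.

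### 4.1 Can the Graph Be Read from Its Representations?

At depth $0.9k^*$, the representations contain $81\%$ of the entropy of the graph. One might expect them to reveal many of its edges. Our main result shows that they do not.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $\varepsilon>0$.*

1. *If $k\le(1-\varepsilon)k^*$, then for all $u\ne v$,*
$$\mathbb E\big[(\mathbb P(A_{vu}=1\mid R_k)-p)^2\big]=o(p).$$
*Moreover, w.h.p. there are $e^{\Omega(nL)}$ pairwise non-isomorphic directed graphs with the same table $R_k$.*
2. *If $k\ge(1+\varepsilon)k^*$, then w.h.p. $R_k$ determines $\mathcal N(v)$ for all but $o(n)$ nodes $v$.*
3. *If $p=1/2$ and $k\ge(1+\varepsilon)k^*$, then w.h.p. $R_k$ determines every neighborhood. Hence the least depth that determines a uniformly random directed graph is w.h.p.*
$$(2+o(1))\sqrt{n/\log_2 n}.$$

By the first part, any link predictor that reads the whole table has mean squared error at least $(1-o(1))p(1-p)$. The constant prediction $p$ does asymptotically as well. In the other two parts, the competing graphs are arbitrary directed graphs on $V$, and they need not look random.

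The proofs rest on the fact that, given the first $j-1$ layers, the rows of $A$ are still independent. Each row is restricted to a set of candidates. We show that a wrong candidate for one row survives layer $j$ with a probability controlled by how unpredictable that layer is at the *other* nodes, with an additional factor of about $d^{-1/2}$. We then multiply these bounds over the layers. This shows that every node has been narrowed down more at depth $k+1$ than the other nodes were at depth $k$. The comparison remains valid when very few candidates are left, which is what gives exact uniqueness.

### 4.2 Would Biases Reduce the Depth?

At bounded width and ordinary precision, they can save at most a constant factor. Consider any ReLU network with sum aggregation, width $w\le n$ and MLPs of bounded depth. Suppose its weights and biases are fixed-point numbers with $O(\log n)$ bits. The entries of layer $j$ then have $O(j\log n)$ bits, so there are at most $\exp(O(wk^2n\log n))$ tables. Each table accounts for at most $n!$ graphs that are determined by it. Determining almost all directed graphs therefore requires

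$$k=\Omega\Big(\sqrt{n/(w\log n)}\Big).$$

By Theorem 2, GIN-0 of width one and without biases attains this order.

## 5 What Happens on Undirected Graphs?

For the undirected random graph $G(n,p)$, in the same range of $p$, counting shows that $(1-\varepsilon)k^*/\sqrt2$ layers of GIN-0 w.h.p. do not determine the graph (Appendix A.2). We conjecture that $k^*/\sqrt2$ is the threshold. Our proof does not establish this, since the rows of a symmetric matrix are dependent.

When the degrees are bounded, the growth of neighborhoods can replace the independence of rows. This covers both models.

**Theorem 3.** *Fix $\Delta\ge4$ and $\alpha>0$. Let $G$ be a uniformly random undirected graph with a prescribed degree sequence. Suppose all degrees lie in $\{3,\dots,\Delta\}$ and no value occurs more than $(1-\alpha)n$ times. There are constants $c,C>0$ such that, for both GIN-0 and GCN, w.h.p.:*

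1. *$R_k$ does not determine $G$ among graphs of maximum degree at most $\Delta$ if $k\le c\sqrt{\log n}$;*
2. *$R_k$ determines $G$ among those graphs if $k\ge C\sqrt{\log n}$.*

At this depth, each representation depends on only $n^{o(1)}$ nodes, yet together they fix every edge. Some assumption on the degrees is necessary, since all regular graphs of the same size and degree have the same table.

## 6 Conclusion

We determined the information content of GIN-0 representations on random directed graphs, and located the depth at which they pass abruptly from predicting no edges to determining almost all of them. The results concern exact representations from all layers, which for GIN-0 amount to integers with $O(k\log n)$ bits. They do not give an efficient decoder for dense graphs. The threshold for dense undirected graphs remains open, as does the removal of the $o(n)$ exceptional nodes when $p<1/2$.

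## A Proof of Theorem 1

In Appendices A and B we may assume $0<\varepsilon<1/4$, and $n$ is sufficiently large. Constants $c,C$ may depend on fixed parameters such as $\varepsilon$. Set

$$k_1=\lfloor(1-\varepsilon)k^*\rfloor,\qquad K=\lfloor 2k^*\rfloor,\qquad \ell=\lceil\log n\rceil,\qquad j_0=8\ell^2 .$$

We have $d\log(1/p)\le L\le d\log(e/p)\le3d\log(1/p)$. Since $d\ge\log^5n$, it follows that $j_0=o(k^*)$ and $K\le d$. Since $L=(k^*)^2\log d/4$, both $(k^*)^2$ and $k^*j_0\log d$ are $o(L)$.

### A.1 Conditioning on the Layers

Let $y_j=A^j\mathbf 1$, and let $\mathcal F_k$ be the $\sigma$-algebra generated by $y_0,\dots,y_k$. Let $\mu_v$ be the distribution of $a_v$. Define the set of *candidates* for row $v$ by

$$F_v^k=\{b\in\{0,1\}^n:\ b_v=0,\ \ b\cdot y_j=y_{j+1}(v)\ \text{ for }0\le j<k\}.$$

A matrix $A'$ satisfies $(A')^j\mathbf 1=y_j$ for all $j\le k$ exactly when $A'y_j=y_{j+1}$ for all $j<k$. Hence the graphs with table $R_k$ form the product set $\prod_vF_v^k$. Given $\mathcal F_k$, the rows are therefore independent, with distributions $\mu_v(\cdot\mid F_v^k)$.

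Put $L_v=-\log\mu_v(a_v)$. For $k\ge1$, all members of $F_v^k$ have $|a_v|$ ones, so each has mass $e^{-L_v}$.

Let $Y$ have the conditional distribution of $y_j(v)$ given $\mathcal F_{j-1}$, and let $y$ be the observed value of $y_j(v)$. Define

$$\pi_v^j=\mathbb P(Y=y),\qquad \tau_v^j=\mathbb P(Y\le y)\,\mathbb P(Y\ge y),\qquad r_v^j=\frac{\mathbb P(Y<y)\,\mathbb P(Y>y)}{\mathbb P(Y=y)} .$$

Directly from the definitions,

$$\mu_v(F_v^k)=\prod_{j=1}^k\pi_v^j,\qquad 1+r_v^j=\frac{\tau_v^j}{\pi_v^j}.\tag{1}$$

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be independent real random variables with finite supports. Let $r_i(y)=\mathbb P(Y_i<y)\mathbb P(Y_i>y)/\mathbb P(Y_i=y)$. For all signs $x_i\in\{-1,1\}$,*

$$\mathbb E\Big[\mathbb 1\Big\{\sum_ix_iY_i=0\Big\}\sum_ir_i(Y_i)\Big]\le\sqrt m .$$

*Proof.* Replacing $Y_i$ by $-Y_i$ does not change $r_i(Y_i)$, so assume that every $x_i$ is $1$. Realize $Y_i$ as the quantile transform of $U_i$, where the $U_i$ are independent and uniform on $[0,1]$. Let $f=\mathbb 1\{\sum_iY_i>0\}$.

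Fix all variables except $U_i$, and write $\mathbb E_i$ for the remaining expectation. Put $y=-\sum_{l\ne i}Y_l$ and $t=\mathbb P(Y_i\le y)$. Then $f=\mathbb 1\{U_i>t\}$, and

$$\mathbb E_i\big[\mathbb 1\{Y_i=y\}\,r_i(Y_i)\big]\le t(1-t)=\mathbb E_i\big[f\,(2U_i-1)\big].$$

Average over the other variables and sum over $i$. By the Cauchy-Schwarz inequality, $\mathbb E[f\sum_i(2U_i-1)]\le\sqrt{m/3}$. ∎

For $x\in\{-1,0,1\}^n$, define

$$\Lambda_j(x)=|x|^{-1/2}\sum_{u:\,x_u\ne0}r_u^j,\qquad\Lambda_j(0)=0 .$$

Given $\mathcal F_{j-1}$, the entries $y_j(u)=a_u\cdot y_{j-1}$ with $u\ne v$ are independent of each other and of $a_v$. For any fixed $b\in\{0,1\}^n$ with $b_v=0$, Lemma 1 therefore gives

$$\mathbb E\big[\mathbb 1\{(a_v-b)\cdot y_j=0\}\,\Lambda_j(a_v-b)\ \big|\ \mathcal F_{j-1},a_v\big]\le1 .\tag{2}$$

### A.2 The Upper Bound

We use the following result [19, Theorem 5.2]. Consider an undirected graph on $N$ nodes with independent edges, each of probability at most $s/N$, where $s\ge\log N$. With probability at least $1-N^{-3}$, its adjacency matrix is within $O(\sqrt s)$ of its mean in spectral norm. Applying this to the bipartite graph with biadjacency matrix $A$ gives a constant $C_0\ge1$ such that

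$$\|A-pJ\|\le C_0\sqrt d\tag{3}$$

with probability at least $1-n^{-3}$.

Put $\sigma_j=(C_0\sqrt d)^j$ and $z_j=(A-pJ)^j\mathbf 1$. We have $z_{j+1}=Az_j-p(\mathbf 1\cdot z_j)\mathbf 1$. By induction, $z_j-y_j$ is a linear combination of $y_0,\dots,y_{j-1}$, with coefficients that are functions of these vectors.

Under (3), $\|z_j\|_2\le\sigma_j\sqrt n$. So $y_j$ lies in a ball of this radius whose center is fixed by the earlier layers. Comparing volumes shows that the ball contains at most $(C\sigma_j)^n$ integer points. Hence the graphs satisfying (3) have at most

$$\prod_{j=1}^k(C\sigma_j)^n=\exp\Big(n\,\frac{k(k+1)}4\big(\log d+O(1)\big)\Big)\tag{4}$$

different tables. The possible failure of (3) adds at most $\log2+n^{-3}\cdot n^2\log 2$ to the entropy. Together with $\mathsf H(R_k)\le\mathsf H(A)\le nL$, this proves the upper bound.

The count (4) also applies to undirected graphs. For $k\le(1-\varepsilon)k^*/\sqrt2$, at most $n!\exp((1-\varepsilon)^2nL/2+o(nL))$ undirected graphs satisfy (3) and are determined by their tables. In $G(n,p)$, every graph with $(1+o(1))nd/2$ edges has probability $e^{-nL/2+o(nL)}$. Since $n!=e^{o(nL)}$, this proves the lower bound stated in Section 5.

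### A.3 Two Preliminary Estimates

Let $\kappa(\delta)=\delta(7+2\log(1/\delta))$, which tends to zero with $\delta$.

**Lemma 2.** *Let $a\in\{0,1\}^n$ satisfy $a_v=0$ and $|a|\le2d$. For $S\subseteq V$ and $0<\delta<1$,*

$$\mu_v\{b:\ b\text{ differs from }a\text{ in at most }\delta d\text{ positions of }S\}\le e^{\kappa(\delta)L}\,\mu_v\{b:\ b|_S=a|_S\}.$$

*Proof.* Let $Z$ be the number of differences on $S$, and let $s=\delta p$. The left side is at most $s^{-\delta d}\,\mathbb E s^Z$. A position with $a_u=1$ contributes the factor $p+s(1-p)\le p(1+\delta)$ to $\mathbb Es^Z$. A position $u\neq v$ with $a_u=0$ contributes $1-p+sp\le(1-p)(1+\delta p)$. The ratio of the two probabilities is thus at most $\exp(3\delta d+\delta d\log(1/(\delta p)))$. Now use $d\le2L$ and $d\log(1/p)\le L$. ∎

Fix $\delta>0$ with $\kappa(\delta)+2\delta<\varepsilon/2$. Define

$$X_v^j=\frac1{\mu_v(F_v^j)}\sum_{b\in F_v^{j+1}}\mu_v(b)\,\Lambda_j(a_v-b),\qquad \bar X_j=1+\frac1n\sum_vX_v^j .$$

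The set $F_v^j$ is determined by $\mathcal F_{j-1}$ and $a_v$. A member $b$ of it belongs to $F_v^{j+1}$ exactly when $(a_v-b)\cdot y_j=0$. Hence (2) gives $\mathbb EX_v^j\le1$.

**Lemma 3.** *W.h.p., inequality (3) and the following statements hold for all $v$ and all $1\le j\le K$.*

1. *$|a_v|=(1+o(1))d$ and $L_v=(1+o(1))L$, uniformly in $v$.*
2. *$\pi_v^j\ge n^{-4}/\sigma_j$.*
3. *$\tau_v^j\ge n^{-3}$ and $\prod_{i=1}^K\tau_v^i\ge e^{-7k^*}$. At most $\delta n/2$ nodes $u$ have $\tau_u^j\le\delta/16$.*
4. *$X_v^j\le n^3$ and $\prod_{i=1}^j\bar X_i\le(\log d)^{2j}$.*

*Proof.* Statement 1 follows from the Chernoff bound.

For statement 2, condition on $\mathcal F_{j-1}$. At most $3\sigma_j\sqrt n$ values of $y_j(v)$ are compatible with (3). Those of probability below $n^{-4}/\sigma_j$ have total probability at most $3n^{-7/2}$. Take a union bound over the at most $n^2$ pairs $(v,j)$.

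For statement 3, one of the two factors of $\tau_v^j$ is at least $1/2$, and each factor is at most $s$ with conditional probability at most $s$. Therefore

$$\mathbb P(\tau_v^j\le t\mid\mathcal F_{j-1})\le4t .$$

A union bound gives the first claim. Integrating the tail gives $\mathbb E[(\tau_v^j)^{-1/2}\mid\mathcal F_{j-1}]\le4$. By Markov's inequality, w.h.p. $\prod_i(\tau_v^i)^{-1/2}\le4^Kn^2$ for all $v$, which gives the second claim. The third follows from Hoeffding's inequality, since the $\tau_u^j$ are independent given $\mathcal F_{j-1}$.

For statement 4, Markov's inequality shows that w.h.p. all $X_v^j\le n^3$. It also gives $\sum_{i\le K}\bar X_i/i\le\log^2d$ w.h.p., since this sum has mean at most $2(1+\log d)$. Finally, $(\prod_{i\le j}\bar X_i)^{1/j}\le\frac1j\sum_{i\le j}\bar X_i\le\sum_{i\le K}\bar X_i/i$. ∎

Let $\mathcal E$ be the event of Lemma 3. On $\mathcal E$, identity (1) and statement 2 give

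$$\mu_v(F_v^k)\ge\exp\big(-(1-\varepsilon)^2L-o(L)\big)\ge e^{-(1-\varepsilon)L}\qquad\text{for all }v\text{ and }k\le k_1 .\tag{5}$$

### A.4 The Lower Bound

**Lemma 4.** *There is a constant $c>0$ such that the following hold on $\mathcal E$.*

1. *For $1\le j\le k_1$, all but at most $\delta n$ nodes satisfy $r_v^j\ge(c\sqrt d/\log^2d)^j$.*
2. *For $j_0\le j\le k_1$, every node satisfies $r_v^j\ge1$.*

*Proof.* Write $B_j(\lambda)=\{u:r_u^j<\lambda\}$.

*One layer.* Suppose that $1\le j<k_1$, that $\lambda>0$, and that $B=B_j(\lambda)$ has at most $\delta n$ nodes. Let $B^+$ be the set of nodes with more than $2\delta d$ in-neighbors in $B$. The vector $(A-pJ)\mathbf 1_B$ exceeds $\delta d$ on $B^+$. By (3),

$$|B^+|\le\frac{C_0^2|B|}{\delta^2d}\le\frac{|B|}4 .\tag{6}$$

Let $v\notin B^+$. A sample from $\mu_v$ agrees with $a_v$ on $B$ with probability at least $p^{2\delta d}(1-p)^{\delta n}\ge e^{-2\delta L}$. So it agrees with $a_v$ outside $B$ with probability at most $e^{-L_v+2\delta L}$.

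By Lemma 2 and the choice of $\delta$, the vectors that differ from $a_v$ in at most $\delta d$ positions outside $B$ have mass at most $e^{-(1-\varepsilon/2)L}$. By (5), this is less than half the mass of $F_v^{j+1}$.

Every other $b\in F_v^{j+1}$ has $|a_v-b|\le3d$, and therefore $\Lambda_j(a_v-b)\ge\delta\lambda\sqrt d/2$. It follows that $X_v^j\ge\pi_v^{j+1}\delta\lambda\sqrt d/4$. By (1),

$$1+r_v^{j+1}\ge\frac{\delta\sqrt d\;\tau_v^{j+1}}{4X_v^j}\,\lambda\qquad\text{for all }v\notin B^+ .\tag{7}$$

*Proof of 1.* Put $\lambda_j=(c\sqrt d)^j/\prod_{i<j}\bar X_i$, where $c\le\delta^3/512$ is a small constant. By Lemma 3,

$$\lambda_j\ge(c\sqrt d/\log^2d)^j\ge e^j .$$

We show by induction that $|B_j(\lambda_j)|\le\delta n$. The atoms of a binomial distribution give $\pi_v^1=O(d^{-1/2})$. So every node with $\tau_v^1>\delta/16$ has $r_v^1\ge\lambda_1$ if $c$ is small enough. This settles $j=1$.

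For the inductive step, take $B=B_j(\lambda_j)$ and discard three sets of nodes:

- the set $B^+$, which has at most $\delta n/4$ nodes;
- the at most $\delta n/4$ nodes with $X_v^j>4\bar X_j/\delta$;
- the at most $\delta n/2$ nodes with $\tau_v^{j+1}\le\delta/16$.

For all remaining nodes, (7) gives $1+r_v^{j+1}\ge2\lambda_{j+1}$, and hence $r_v^{j+1}\ge\lambda_{j+1}$.

*Proof of 2.* Insert $\tau_v^{i+1}\ge n^{-3}$ and $X_v^i\le n^3$ into (7). If $i<k_1$, $\lambda\ge n^7$ and $|B_i(\lambda)|\le\delta n$, then (6) and (7) give

$$|B_{i+1}(\lambda n^{-7})|\le|B_i(\lambda)|/4 .$$

Start at $i=j-\ell\ge7\ell^2$, with $\lambda=n^{7\ell}\le e^i\le\lambda_i$. After $\ell$ steps we obtain $|B_j(1)|\le4^{-\ell}\delta n<1$. ∎

By conditional independence, $\mathsf H(R_k)=\sum_{j\le k}\sum_v\mathbb E[-\log\pi_v^j]$. By (1), $1/\pi_v^j\ge1+r_v^j$. For $k\le k_1$, the first part of Lemma 4 now gives

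$$\mathsf H(R_k)\ge(1-\delta-o(1))\,n\sum_{j=1}^k\frac j2\log d .$$

For $k>k_1$, monotonicity gives $\mathsf H(R_k)\ge(1-\delta-o(1))(1-\varepsilon)^2nL$. Since $\varepsilon$ and $\delta$ can be arbitrarily small, Theorem 1 follows. ∎

## B Proof of Theorem 2

Lemma 4 applies only while the candidate sets are large. To go further, we apply (2) to all layers together.

### B.1 Following One Candidate

For a node $v$ and a vector $b\in\{0,1\}^n$ with $b_v=0$, put $x=a_v-b$ and

$$M_v^k(b)=\prod_{j=2}^k\mathbb 1\{x\cdot y_j=0\}\,\frac{1+\Lambda_j(x)}2 .$$

By (2), this is a nonnegative supermartingale for the filtration generated by $\mathcal F_k$ and $a_v$, and $M_v^1(b)=1$. Let $\mathcal B$ be any set of vectors determined by $\mathcal F_1$ and $a_v$. By Markov's inequality, with probability at least $1-n^{-3}$,

$$\sum_{b\in\mathcal B}\mu_v(b)\,M_v^k(b)\le n^3\mu_v(\mathcal B).\tag{8}$$

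The next lemma shows that $M_v^k(b)$ is large for a wrong candidate that survives. Let $s_k=\max\{0,\min(k,k_1)-j_0\}$.

**Lemma 5.** *Suppose $\mathcal E$ holds and $1\le k\le K$. Let $b\in F_v^{k+1}\setminus\{a_v\}$ and $x=a_v-b$. If $T$ is a subset of the support of $x$ with $|T|\ge\sqrt{|x|}$, then*

$$M_v^k(b)\ge e^{-Ck^*}\Big(\frac{|T|}{\sqrt{|x|}}\Big)^{s_k}\frac1{\max_{u\in T}\mu_u(F_u^k)} .$$

*Proof.* All indicators in $M_v^k(b)$ equal one. Let $g_j$ be the geometric mean of $1+r_u^j$ over $u\in T$. The inequality of arithmetic and geometric means gives

$$1+\Lambda_j(x)\ge1+\frac{|T|}{\sqrt{|x|}}(g_j-1)\ge g_j .$$

For the $s_k$ indices with $j_0<j\le\min(k,k_1)$, Lemma 4 gives $g_j\ge2$. For these indices we have the stronger bound $1+\Lambda_j(x)\ge g_j|T|/(2\sqrt{|x|})$.

By (1) and Lemma 3, every node $u$ satisfies

$$\prod_{j=2}^k(1+r_u^j)=\frac{\pi_u^1\prod_{j=2}^k\tau_u^j}{\mu_u(F_u^k)}\ge\frac{e^{-8k^*}}{\mu_u(F_u^k)} .$$

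Take the geometric mean over $T$. The remaining powers of two contribute at least $4^{-K}$. ∎

The whole support of $x$ is always an admissible choice of $T$.

### B.2 Shrinking the Candidate Sets

Nodes of larger degree have more entropy, so they stay unpredictable for longer. We use them to eliminate the candidates of the other nodes.

Fix $\eta,\gamma\in(0,1/2)$. Let $\theta$ be the largest number with $\mathbb P(L_u\ge\theta)\ge\eta$, and let $Q=\{u:L_u\ge\theta\}$. The set $Q$ is determined by $\mathcal F_1$. We have $\mathbb P(L_u>\theta)<\eta$, and $\theta=(1+o(1))L$ by concentration of the degrees.

Fix $\beta\in(0,1)$ with $\kappa(\beta)\le\eta/24$. For each $v$, define three sets of vectors $b\ne a_v$:

- $\mathcal B_v^1$ consists of those that differ from $a_v$ in more than $\beta d$ positions of $Q$;
- $\mathcal B_v^2$ consists of those not in $\mathcal B_v^1$;
- $\mathcal B_v^3$ consists of those with $b\cdot a_v\ge(p+\gamma)|a_v|$.

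The number of in-neighbors of $v$ in $Q$ is binomial with mean at least $\eta(n-1)p$. W.h.p. it is at least $\eta d/2$ for all $v$. Lemma 2 then gives

$$\mu_v(\mathcal B_v^2)\le p^{\eta d/2}e^{\kappa(\beta)L}\le e^{-\eta L/8}.\tag{9}$$

From now on, assume that $\mathcal E$ and (9) hold, and that (8) holds for all three sets, all $v$ and all $k\le K$. By a union bound, this happens w.h.p.

For a large constant $C_1$, define

$$\Gamma_k=\tfrac12s_k\log d-C_1k^*,\qquad t_1=0,\qquad t_{k+1}=\min(t_k,\theta)+\Gamma_k .$$

Note that $|\Gamma_k|=o(L)$.

**Lemma 6.** *For all $v$ and all $1\le k\le K$, we have $\mu_v(F_v^k\setminus\{a_v\})\le e^{-t_k}$.*

*Proof.* The case $k=1$ is trivial. Assume the claim for $k$, and put $t=\min(t_k,\theta)$. Then $\mu_u(F_u^k)\le e^{-t_k}+e^{-L_u}$. This is at most $2e^{-t}$ for $u\in Q$. It is at most $e^{-t+o(L)}$ for every $u$, since $L_u\ge\theta-o(L)$.

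For a surviving candidate in $\mathcal B_v^1$, apply Lemma 5 with $T$ equal to the part of the support that lies in $Q$. Here $|T|/\sqrt{|x|}\ge\beta\sqrt d/2\ge1$. By (8), for sufficiently large $C_1$,

$$\mu_v(F_v^{k+1}\cap\mathcal B_v^1)\le2n^3e^{Ck^*}(\beta\sqrt d/2)^{-s_k}e^{-t}\le\tfrac12e^{-t-\Gamma_k}.$$

For $\mathcal B_v^2$, take $T$ to be the whole support. By (8) and (9),

$$\mu_v(F_v^{k+1}\cap\mathcal B_v^2)\le e^{-\eta L/8-t+o(L)}\le\tfrac12e^{-t-\Gamma_k}.$$

Adding the two bounds completes the induction. ∎

Let $S_k=\sum_{i=1}^{k-1}\Gamma_i$. Uniformly in $k\le K$,

$$S_k=\begin{cases}\frac14k^2\log d+o(L)&\text{if }k\le k_1,\\[3pt] \big(\frac14k_1^2+\frac12k_1(k-k_1)\big)\log d+o(L)&\text{if }k>k_1.\end{cases}\tag{10}$$

We have $t_k=S_k$ up to and including the first index at which $t_k\ge\theta$. By (10), this does not happen at any $k\le k_1$.

### B.3 Above the Threshold

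At $k=\lfloor(1+\varepsilon)k^*\rfloor-1$, formula (10) gives

$$S_k=(1-\varepsilon)(1+3\varepsilon)L+o(L)>\theta .$$

So the first index $k$ with $t_k\ge\theta$ satisfies $k_1<k\le(1+\varepsilon)k^*-1$. At this index $\Gamma_k>0$, and hence $t_{k+1}>\theta$.

Suppose that $L_v\le\theta$. Any wrong candidate in $F_v^{k+1}$ would have mass $e^{-L_v}>e^{-t_{k+1}}$, contradicting Lemma 6. Thus $F_v^{k+1}=\{a_v\}$, which means that $R_{k+1}$ determines $\mathcal N(v)$.

W.h.p. at most $2\eta n$ nodes have $L_v>\theta$. Since $\eta$ is arbitrary, part 2 follows. If $p=1/2$, then $L_v=\theta=(n-1)\log2$ for every $v$, so every neighborhood is determined. In this case $k^*=(2+o(1))\sqrt{n/\log_2n}$. Together with part 1, proved next, this gives part 3.

### B.4 Below the Threshold

It suffices to treat $k=k_1$. For smaller $k$, the candidate sets are larger, and the variance of $\mathbb P(A_{vu}=1\mid R_k)$ is no larger by Jensen's inequality.

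By (5), each $F_v^{k_1}$ has at least $e^{\varepsilon L}$ members. So at least $e^{\varepsilon nL}/n!=e^{\Omega(nL)}$ isomorphism classes share the table.

The relative entropy of Bernoulli$(p+\gamma)$ with respect to Bernoulli$(p)$ is at least $\max\{2\gamma^2,\gamma\log(1/p)-\log2\}$. This is at least a positive constant times $\log(1/p)$. By the Chernoff bound, $\mu_v(\mathcal B_v^3)\le e^{-cL}$ for some $c=c(\gamma)>0$.

Lemma 6 and (10) give $\mu_u(F_u^{k_1-1})\le\exp(-(1-\varepsilon)^2L+o(L))$ for every $u$. Apply (8) and Lemma 5 at $k=k_1-1$, with $T$ equal to the whole support. We obtain

$$\mu_v(F_v^{k_1}\cap\mathcal B_v^3)\le\exp\big(-(1-\varepsilon)^2L-cL+o(L)\big).$$

By (5), this is a vanishing fraction of $\mu_v(F_v^{k_1})$. The same is true of $\mu_v(a_v)$.

Now draw $b$ from $\mu_v(\cdot\mid F_v^{k_1})$, independently of $A$ given $\mathcal F_{k_1}$. We have shown that $b\cdot a_v<(p+\gamma)|a_v|$ w.h.p. We always have $b\cdot a_v\le|a_v|$, and $\mathbb E|a_v|^2=O(d^2)$. The Cauchy-Schwarz inequality therefore gives

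$$\mathbb E[b\cdot a_v]\le(p+\gamma)(n-1)p+o(d).$$

Put $q_{vu}=\mathbb P(A_{vu}=1\mid\mathcal F_{k_1})$. Given $\mathcal F_{k_1}$, the vectors $a_v$ and $b$ are independent and identically distributed. By symmetry, $\mathbb E[b\cdot a_v]=(n-1)\,\mathbb Eq_{vu}^2$. Since $\mathbb Eq_{vu}=p$,

$$\mathbb E(q_{vu}-p)^2\le(\gamma+o(1))\,p .$$

As $\gamma$ is arbitrary, part 1 follows. ∎

## C Proof of Theorem 3

We use the configuration model [20], which pairs the half-edges of the nodes uniformly at random. For bounded degrees, the resulting multigraph is simple with probability bounded away from zero, and it is then uniformly distributed. It therefore suffices to prove high-probability statements in this model, with $A$ counting multiplicities and loops counted twice.

### C.1 The Lower Bound

On graphs of maximum degree at most $\Delta$, an entry of $P^j\mathbf 1$ takes only $e^{O(j)}$ values. For GIN-0, it is a positive integer at most $(\Delta+1)^j$. For GCN, put $N=(\Delta+1)!$. Then $N^j(P^j\mathbf 1)_v$ is at most $e^{O(j)}$, and it is a nonnegative integer combination of the square roots of the squarefree divisors of $N$.

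So there are at most $e^{O(k^2n)}\le n^{n/4}$ tables when $k\le c\sqrt{\log n}$ and $c$ is small. At most $n!\,n^{n/4}$ graphs are determined by their tables. On the other hand, there are at least $3n$ half-edges. Counting pairings shows that at least $n^{3n/2}e^{-O(n)}$ simple graphs have the prescribed degrees. This proves part 1.

### C.2 The Upper Bound

Let $k=\lceil C\sqrt{\log n}\rceil$. Suppose that a different graph on $V$, of maximum degree at most $\Delta$ and with propagation matrix $P'$, has the same table $R_{k+1}$. Then $(P-P')P^j\mathbf 1=0$ for all $j\le k$. A nonzero row $x$ of $P-P'$ thus satisfies

$$x\cdot P^j\mathbf 1=0\qquad(1\le j\le k).\tag{11}$$

Such a row has at most $2\Delta+1$ nonzero entries, taken from a fixed finite set. There are $n^{O(1)}$ possible rows, with an exponent depending only on $\Delta$.

Fix one such vector $x$, with support $X$. Let $V_i$ be the set of nodes at distance $i$ from $X$. Let $U_i\subseteq V_i$ consist of the nodes with exactly one shortest path to $X$.

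**Lemma 7.** *W.h.p., $|U_i|\ge2^{i-1}$ for all $1\le i\le k$ and all nonempty $X$ with at most $2\Delta+1$ nodes.*

*Proof.* The expected number of subgraphs with $s\le\log^{2/3}n$ nodes and $s+1$ edges is at most $\sum_sn^s(\Delta s)^{2s+2}n^{-s-1}=o(1)$. Assume that there are none.

Take a component of the subgraph induced by the nodes within distance $k$ of $X$. Its diameter is $O(k)$. It has at most one cycle. Otherwise, two edges outside a breadth-first tree, together with the tree paths from their endpoints to the root, would give an excluded subgraph.

Let $Z$ be the cycle, or any single node if the component is a tree. Choose $u\in X$ in this component as far from $Z$ as possible. Since $u$ has degree at least three, it has a neighbor farther from $Z$. The branch that starts at this neighbor is a tree and contains no node of $X$. Its nodes at distance $i$ from $u$ belong to $U_i$, and each has at least two children if $i<k$. ∎

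Expose the pairing in breadth-first order from $X$. At stage $i$, pair the remaining half-edges of $V_{i-1}$ in two steps. First reveal which of them lead to $U_i$, together with the partners of all the others. Then reveal the partners that lie in $U_i$.

Given the first step, the latter partners are uniformly random half-edges on distinct nodes not met so far. Only $n^{o(1)}$ nodes are met in the whole process. So these partners are distributed as independent uniform choices, conditioned on an event of probability at least $1/2$. Each independent choice lands on a node of any given degree with probability at most $1-\alpha/\Delta$.

For $1\le i<k$, consider equation (11) with $j=i+1$ for GIN-0, and with $j=i$ for GCN. It has the form

$$\sum_{w\in U_i}c_w\,\varphi(\deg w)=c_0,$$

where $\varphi(s)=1+s$ for GIN-0 and $\varphi(s)=(1+s)^{-1/2}$ for GCN. Indeed, a walk of length $i$ from $X$ can reach $V_i$ only at its last step. The number $c_0$, and the coefficient $c_w$ attached to each half-edge, are known after the first step. Each $c_w$ is nonzero, because $w$ has a unique shortest path to $X$. Whether the equation holds is known at the end of stage $i$.

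The Kolmogorov-Rogozin inequality [15] states that a sum of $m$ independent real random variables, each with all atoms at most $1-\rho$, has all atoms $O(1/\sqrt{\rho m})$. Since $\varphi$ is injective, the equation at stage $i$ holds with conditional probability $O(|U_i|^{-1/2})$.

Therefore the probability that (11) holds and that $|U_i|\ge2^{i-1}$ for all $i<k$ is at most

$$\prod_{i=1}^{k-1}O(2^{-i/2})=2^{-k^2/4+O(k)} .$$

For large $C$, the sum of this bound over all possible $x$ tends to zero. By Lemma 7, w.h.p. no such $x$ satisfies (11). Hence $R_{k+1}$ determines $G$, which proves part 2 after increasing $C$. ∎
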